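\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}
\title[FROG-PR with missing frequencies]{FROG phase retrieval for analytic signals with missing frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generic analytic signal in $\C^N$ is determined, up to rotation, translation and reflection, by frequency-resolved optical gating (FROG) measurements at a bounded number of delays. Such a signal occupies every frequency between $0$ and $N/2$. We examine analytic signals that occupy an arbitrary set $S$ of frequencies, not known in advance. For a generic signal with spectrum $S$ we find all analytic signals with the same FROG measurements, and we count them in terms of the equations $l_1+l_2=l_3+l_4$ that hold in $S$. This gives a necessary and sufficient condition for uniqueness, which every $S$ with at least $(N+8)/3$ elements satisfies. We prove that $O(\sqrt N)$ equally spaced delays suffice for every $S$, and that some spectra need this many.
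\end{abstract}
\maketitle

\section{Introduction}

Phase retrieval (PR) asks to recover a signal from intensities. In frequency-resolved optical gating (FROG), the intensities come from the product of the signal with a delayed copy of itself. For an $N$-periodic signal $\z=(z_0,\ldots,z_{N-1})$, a step $L$ and a number $r$ of delays, the \textbf{FROG measurements} are
\begin{equation}\label{frog}
|\hat y_{k,m}|^2=\Big|\sum_{j=0}^{N-1}z_jz_{j+mL}e^{-2\pi\ii kj/N}\Big|^2,\qquad 0\le k<N,\quad 0\le m<r.
\end{equation}
The choice $r=\lceil N/L\rceil$ gives the $[N,L]$-FROG measurements of \cite{LMH}. We allow any $r$.

Put $n=\lfloor N/2\rfloor$. A signal is \textbf{analytic} if its discrete Fourier transform $\hat\z$ is supported in $\{0,\ldots,n\}$, $\hat z_0$ is real, and $\hat z_n$ is real when $N$ is even \cite[Proposition 2.1]{LMH}. Two analytic signals are \textbf{equivalent} if one arises from the other by rotation, translation and possibly reflection. This means replacing $\hat z_l$ by $e^{\ii(\alpha+\beta l)}\hat z_l$ for all $l$, or by $e^{\ii(\alpha+\beta l)}\overline{\hat z_l}$ for all $l$, with $\alpha,\beta\in\R$.

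Improving on \cite{BSE}, Bendory, Edidin and Eldar \cite{BEE} proved that $3B$ FROG measurements determine a generic $B$-bandlimited signal when $B\le N/2$ and $N/L\ge4$. Analytic signals of even length lie just outside this range, and they were treated by Li, Ma and Han.

\begin{theo}[\cite{LMH}]
Let $N$ be even, $L$ odd and $\lceil N/L\rceil\ge5$. Then $3N/2+1$ of the $[N,L]$-FROG measurements determine a generic analytic signal up to equivalence.
\end{theo}

The recursion behind this theorem starts from $\hat z_0\hat z_1\neq0$, and it needs the later coefficients to be generic. It therefore does not cover signals of mean zero, multiband signals, or sums of a few tones. A main observation of \cite{LMH} is that one frequency, namely $N/2$, changes the ambiguity. This leads to our question. Call the support of $\hat\z$ the \textbf{spectrum} of $\z$. \emph{How do the ambiguity and the required number of delays depend on the spectrum?}

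Let $S\subseteq\{0,\ldots,n\}$, and let $e_l$ be the standard basis of $\Z^S$. Let $\Lambda_k$ be the subgroup generated by the vectors $e_{l_1}+e_{l_2}-e_{l_3}-e_{l_4}$ with $l_1+l_2=l_3+l_4=k$. Put
\[
\Lambda=\sum_k\Lambda_k\ \subseteq\ \Lambda^*=\Big\{\lambda\in\Z^S:\sum_l\lambda_l=\sum_l l\lambda_l=0\Big\}.
\]
Let $\Sigma$ be the finite group of automorphisms of $\Lambda$ that act on each $\Lambda_k$ as $+1$ or as $-1$. When $\#S\ge3$, we call $S$ \textbf{determining} if $\Lambda=\Lambda^*$ and $\Sigma=\{\pm\mathrm{id}\}$. A property holds for \textbf{generic} analytic signals with spectrum $S$ if it fails only within the zero set of a nonzero polynomial in the real coordinates of such signals. The following is our main result (see Theorem \ref{main}).

\begin{theo}\label{intro}
Let $\#S\ge3$, $\gcd(L,N)=1$ and
\begin{equation}\label{hyp}
r\ge\min\big\{n+1,\ 16\,\#S,\ 2600\sqrt N\big\}.
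\end{equation}
Let $\z$ be a generic analytic signal with spectrum $S$. Then the analytic signals with the same FROG measurements as $\z$ form exactly
\[
\tfrac12\,\#\Sigma\cdot[\Lambda^*:\Lambda]
\]
equivalence classes, where the index may be infinite. In particular, $\z$ is unique up to equivalence if and only if $S$ is determining.
\end{theo}

The length $N$ may have either parity, and the competing signals may have any spectrum. The complete trace ($L=1$, $r=N$) always satisfies the hypotheses. A spectrum without gaps needs only boundedly many delays \cite{BEE,LMH}. In general, however, the order $\sqrt N$ is optimal.

\begin{theo}\label{lower}
For every large $N$ there is a determining $S$ with the following property. For any set of at most $\sqrt N/18$ delays, almost every analytic signal with spectrum $S$ shares its FROG measurements with infinitely many inequivalent analytic signals.
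\end{theo}

The criterion also shows that about a third of the frequencies may be missing, wherever they are placed.

\begin{theo}\label{dense}
Every $S\subseteq\{0,\ldots,n\}$ with $\#S\ge(N+8)/3$ is determining. For $N\ge8$, some $S$ with $\#S\ge(N-1)/3$ is not.
\end{theo}

Some effects of spectral gaps are known. Keusters et al.\ \cite{Keu} showed that FROG misses the relative phase of well-separated frequency components. For the related radar ambiguity problem, Bonami, Garrig\'os and Jaming \cite{BGJ} studied unimodular multipliers on a prescribed support. They showed that all phases are free on a Sidon set, and that on a finite $B_3$-set there is no further ambiguity. The factor $[\Lambda^*:\Lambda]$ accounts for ambiguities of this kind. Recently Pinilla \cite{Pin} gave certificates for convex recovery in a band, and identified sign ambiguities that move a signal out of its band. We know of no earlier result that classifies the FROG ambiguity, or finds the order of the number of delays, for arbitrary spectra.

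\medskip
\noindent\textbf{Outline of the paper.} Section 2 constructs the ambiguities. Section 3 shows that there are no others, by way of two theorems on a single row of measurements. Section 4 contains the technical proofs and the proofs of Theorems \ref{lower} and \ref{dense}. Section 5 comments on the hypotheses.

\section{The ambiguity of FROG-PR for a prescribed spectrum}

For analytic signals $\z$ and $\tilde\z$ we write $a_l=\hat z_l$ and $b_l=\hat{\tilde z}_l$ for $0\le l\le n$, and $a_l=b_l=0$ for all other integers $l$. The \textbf{$k$th row} of $a$ is
\[
P^a_k(t)=\sum_l a_la_{k-l}\cos\big((k-2l)t\big),\qquad 0\le k\le2n.
\]
Put $t_m=\pi mL/N$. By the convolution theorem and the symmetry $l\leftrightarrow k-l$,
\begin{equation}\label{rows}
N|\hat y_{k,m}|=\Big|\sum_la_la_{k-l}e^{2\ii lt_m}\Big|=|P_k^a(t_m)|.
\end{equation}
The one exception is $k=0$ for even $N$, where rows $0$ and $2n$ overlap:
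\begin{equation}\label{nyq}
N|\hat y_{0,m}|=\big|a_0^2+(-1)^{mL}a_n^2\big|.
\end{equation}

Let $\T=\R/2\pi\Z$, and write $\langle\lambda,\theta\rangle=\sum_l\lambda_l\theta(l)$ for $\lambda\in\Z^S$ and $\theta:S\to\T$. The functions annihilating $\Lambda^*$ are the affine functions $\alpha+\beta l$. Those annihilating $\Lambda$ are the \emph{Freiman homomorphisms} (cf.\ \cite{TV}). Thus $\Lambda=\Lambda^*$ if and only if every Freiman homomorphism $S\to\T$ is affine.

\begin{prop}\label{amb}
Let $\z$ be analytic with spectrum $S$, and let $J\in\Sigma$. Suppose that $\tilde\z$ is analytic and that
\begin{equation}\label{partner}
|b_l|=|a_l|\ \text{ for all }l,\qquad \langle\lambda,\psi\rangle=\langle J\lambda,\phi\rangle\ \text{ for all }\lambda\in\Lambda,
\end{equation}
where $\phi=\arg a$ and $\psi=\arg b$ on $S$. Then $\z$ and $\tilde\z$ have the same FROG measurements for all $L$ and $r$. Up to rotation and translation, there are $[\Lambda^*:\Lambda]$ such signals $\tilde\z$.
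\end{prop}

\begin{proof}
Applied to $\Lambda_k$, condition \eqref{partner} says that for some unimodular $\zeta_k$,
\begin{equation}\label{match}
(b_lb_{k-l})_l=\zeta_k(a_la_{k-l})_l\quad\text{or}\quad(b_lb_{k-l})_l=\zeta_k(\overline{a_la_{k-l}})_l .
\end{equation}
Hence $|P_k^a|=|P_k^b|$. The quantity \eqref{nyq} depends only on $|a_0|$ and $|a_n|$, since both coefficients are real.

Modulo affine functions, $\psi$ is the same as a character of $\Lambda^*$. Each class contains a function vanishing on $S\cap\{0,n\}$, and so it is represented by an analytic signal. Finally, a character of $\Lambda$ has $[\Lambda^*:\Lambda]$ extensions to $\Lambda^*$.
\end{proof}

Reflection corresponds to $J=-\mathrm{id}$. An element $J\ne\pm\mathrm{id}$ reflects some rows and leaves the others alone.

\begin{exam}
Let $S=\{0,1,2,4,\ldots,2^h\}$. The nonzero groups $\Lambda_k$ are generated by the vectors $e_0+e_{2^{j+1}}-2e_{2^j}$, $0\le j<h$, one for each group. These vectors form a basis of $\Lambda^*$. So every Freiman homomorphism is affine, but Theorem \ref{intro} gives $2^{h-1}$ classes. For instance, if $N\ge9$, the transforms $(1,1,\ii,0,\pm\ii,0,\ldots,0)$ define two inequivalent analytic signals with the same measurements.
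\end{exam}

In the recursion of \cite{BEE,LMH}, each row after the first few contains one unknown complex number, which is found by intersecting three circles. With gaps, the earlier rows may leave many phases and signs undecided, and a single later row may involve many of them. A different argument is needed to pass from one row to the next.

\section{The Main Results}

Throughout this section $\gcd(L,N)=1$. We prove \eqref{match} by induction on $k$, using four steps.
\begin{itemize}
\item[(i)] The overlapping rows $0$ and $2n$ can be separated (Proposition \ref{sep}).
\item[(ii)] A row is determined once the number of delays is a fixed multiple of its length (Theorem \ref{short}).
\item[(iii)] A longer row is determined once the number of delays is a fixed multiple of the number of undecided parameters in it (Theorem \ref{long}).
\item[(iv)] The earlier rows leave only $O(\sqrt N)$ such parameters (Lemma \ref{few}).
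\end{itemize}

\subsection{Auxiliary results}

\begin{lem}\label{cheb}
Let $f_0=1$, let $f_1$ be a polynomial of degree one, and let $f_{m+1}(x)=2xf_m(x)-f_{m-1}(x)$. Let $x_1,\ldots,x_h$ be distinct.
\begin{itemize}
\item[(i)] The matrix $(f_m(x_j))_{0\le m<h,\,1\le j\le h}$ is invertible.
\item[(ii)] If $c_1f_m(x_1)+c_2f_m(x_2)=0$ for four consecutive $m$, then $c_1=c_2=0$.
\item[(iii)] Let $R>2D$, $h\ge R+D$ and $\zeta_m,\chi_j\in\C$. Suppose that the matrix
\[
\big((\zeta_m-\chi_j)f_m(x_j)\big)_{0\le m<R,\ 1\le j\le h}
\]
has rank at most $D$. Then there is $\zeta$ such that $\chi_j\neq\zeta$ for at most $D$ indices $j$, and $\zeta_m\neq\zeta$ for at most $D$ indices $m$.
\end{itemize}
\end{lem}

The proof is in Section \ref{pcheb}. With $f_1=x$ we have $\cos dt_m=f_m(\cos dt_1)$. If $0\le d<d'\le2n$ have the same parity, then $0<(d'\pm d)/2<N$, and coprimality gives $\cos dt_1\ne\cos d't_1$. Part (i) therefore yields the following \textbf{sampling principle}: \emph{a linear combination of at most $r$ functions $\cos dt$, with $0\le d\le2n$ of equal parity, is zero if it vanishes at $t_0,\ldots,t_{r-1}$.}

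We call a complex vector \textbf{very general} if the real and imaginary parts of its entries are algebraically independent over $\Q$.

\begin{lem}\label{jac}
Let $u$ be very general, and let $K\subset\R$ be a field of transcendence degree at most $D$ over $\Q$. If some polynomials over $K$ vanish at $(\Re u,\Im u)$, then their Jacobian matrix at that point has rank at most $D$.
\end{lem}

\begin{proof}
Put $\xi=(\Re u,\Im u)\in\R^M$. The $K$-derivations of $K(\xi)$ form a space of dimension $\operatorname{trdeg}_KK(\xi)\ge M-D$. The map $\partial\mapsto\partial\xi$ embeds this space in the kernel of the Jacobian.
\end{proof}

The numbers $\cos dt_m$ are algebraic, so they can always be adjoined to $K$.

\subsection{Separation of the first and last rows}

The next argument extends that of \cite[Theorem 3.4]{LMH}.

\begin{prop}\label{sep}
Let $r\ge3$, and let $\z$ be analytic with $\#S\ge3$. If an analytic signal $\tilde\z$ has the same FROG measurements, then
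\begin{equation}\label{all}
|P_k^a(t_m)|=|P_k^b(t_m)|,\qquad0\le k\le2n,\quad0\le m<r.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{rows} we may assume that $N$ is even. It suffices to show $|a_0|=|b_0|$, since \eqref{nyq} with $m=0$ then gives $|a_n|=|b_n|$.

Let $k$ be the least index in $[1,N-1]$ with $\hat y_{k,0}\ne0$. If $a_0=0$, then $k=2\min S$ and $P_k^a$ is constant. If $a_0\ne0$, then $k=\min(S\setminus\{0\})$ and $P_k^a=2a_0a_k\cos kt$. The same alternatives hold for $b$. By the sampling principle, $a_0=0$ if and only if $b_0=0$.

Suppose that neither vanishes. Then $k<n$ and $|a_0a_k|=|b_0b_k|$. Moreover $P^a_{2k}=a_k^2+2a_0a_{2k}\cos2kt$, and similarly for $b$. The squared moduli involve at most three cosines, so they agree identically. The constant term minus the coefficient of $\cos4kt$ is $|a_k|^4$. Hence $|a_k|=|b_k|$ and $|a_0|=|b_0|$.
\end{proof}

\subsection{Determination of a single row}

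Let $n\ge d_0>d_1>\cdots>d_\rho\ge0$ be integers of equal parity. For $w=(w_0,\ldots,w_\rho)$ put $C_w(t)=\sum_jw_j\cos d_jt$. In this subsection $u,v\in\C^{\rho+1}$ satisfy
\begin{equation}\label{rowdata}
|u_j|=|v_j|\quad(1\le j\le\rho),\qquad|C_u(t_m)|=|C_v(t_m)|\quad(0\le m<r).
\end{equation}
We assume that either $u$ is very general, or $u_0=0$ and $(u_1,\ldots,u_\rho)$ is very general. Nothing is assumed about $v_0$.

\begin{theo}\label{short}
If $r\ge\min\{n+1,16(\rho+1)\}$, then $v=\zeta u$ or $v=\zeta\bar u$ with $|\zeta|=1$.
\end{theo}

For vectors without gaps, recovery from the moduli and the complete Fourier intensity was studied in \cite{BP}. Theorem \ref{short} is a version for symmetric vectors with arbitrary gaps and few samples.

\begin{theo}\label{long}
Suppose that the real and imaginary parts of $u_0$, $v_0$ and $\chi_j=v_j/u_j$ $(1\le j\le\rho)$ generate a field of transcendence degree at most $D$. If $r\ge4D+4$ and $\rho\ge5D+4$, then $v=\zeta u$ with $|\zeta|=1$.
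\end{theo}

\begin{lem}\label{few}
Let $Q=\lceil\sqrt{N+2}\,\rceil$, and let $A$ be a set of integers in an interval of length $N/4$. Let $g^+,h^+,g^-,h^-$ be maps from $A$ to a vector space over $\Q$. Suppose that whenever $x-x'=y-y'<0$ with $x,x',y,y'\in A$, there is a sign $\epsilon$ such that
\begin{equation}\label{either}
g^\epsilon(x)+h^\epsilon(x')=g^\epsilon(y)+h^\epsilon(y').
\end{equation}
Then, for some sign $\epsilon$, the span of $g^\epsilon(A)\cup h^\epsilon(A)$ has dimension less than $32Q$.
\end{lem}

These three statements are proved in Sections \ref{pshort}--\ref{pfew}.

\subsection{Determination of all solutions}

\begin{theo}\label{main}
Under the hypotheses of Theorem \ref{intro}, an analytic signal $\tilde\z$ has the same FROG measurements as $\z$ if and only if \eqref{partner} holds for some $J\in\Sigma$. This $J$ is unique.
\end{theo}

Reflecting $\tilde\z$ replaces $J$ by $-J$. So Theorem \ref{intro} follows from Theorem \ref{main} and Proposition \ref{amb}. (If $\Lambda=0$, both the index and the number of classes are infinite.)

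\begin{proof}
One direction is Proposition \ref{amb}. For the other we may start from \eqref{all}. We first drop the reality conditions, and let $a\in\C^S$ be very general and $b\in\C^{n+1}$ arbitrary.

Put $s=\min S$. The first nonzero row shows that $b_l=0$ for $l<s$ and $|b_s|=|a_s|$. Thus \eqref{match} holds for $k\le2s$. Let $k>2s$, and assume \eqref{match} for all earlier rows. Row $s+l$ gives $|b_l|=|a_l|$ for $l<k-s$.

List as $l_0<\cdots<l_\rho$ the integers $l\le k/2$ for which $a_la_{k-l}$ or $b_lb_{k-l}$ is nonzero. If there are none, \eqref{match} is trivial. Put $d_j=k-2l_j$, and write $P_k^a=C_u$ and $P_k^b=C_v$. For $j\ge1$ we have $s<l_j\le k-l_j<k-s$, so $|u_j|=|v_j|\ne0$. In particular $\rho+1\le\#S$. The pairs $\{l_j,k-l_j\}$ are disjoint, so the nonzero entries of $u$ form a very general vector. We are in the setting of \eqref{rowdata}.

If $r\ge\min\{n+1,16(\rho+1)\}$, Theorem \ref{short} gives \eqref{match}. Otherwise \eqref{hyp} forces
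\begin{equation}\label{range}
2600\sqrt N\le r\le N/2,\qquad\rho>r/16-1.
\end{equation}
The set $A=\{l_1,\ldots,l_\rho\}$ lies in $[\max\{0,k-n\},k/2]$, an interval of length at most $N/4$. For $l\in A$ define elements of the $\Q$-vector space $\R/2\pi\Q$ by
\[
g^\pm(l)=\psi(l)\mp\phi(l),\qquad h^\pm(l)=\psi(k-l)\mp\phi(k-l).
\]
If $x-x'=y-y'<0$, then $x+(k-x')=y+(k-y')<k$, and \eqref{match} for this earlier row gives \eqref{either}. Let $\epsilon$ be the sign supplied by Lemma \ref{few}, and replace $v$ by $\bar v$ if it is negative. The numbers $\chi_j=v_j/u_j$ are unimodular, with arguments $\epsilon(g^\epsilon(l_j)+h^\epsilon(l_j))$. So they are algebraic over the field generated by fewer than $32Q$ of them. Put $D=32Q+4$. By \eqref{range},
\[
5D+4\le160\sqrt N+344\le\min\{r,\rho\}.
\]
Theorem \ref{long} gives \eqref{match}, and the induction is complete.

We now have $|b_l|=|a_l|$ for all $l$, and signs $\epsilon_k$ with $\langle\lambda,\psi\rangle=\epsilon_k\langle\lambda,\phi\rangle$ on $\Lambda_k$. As $a$ is very general, $\lambda\mapsto\langle\lambda,\phi\rangle$ is injective. Hence $\sum_k\lambda^{(k)}=0$ with $\lambda^{(k)}\in\Lambda_k$ implies $\sum_k\epsilon_k\lambda^{(k)}=0$. The signs therefore define $J\in\Sigma$ satisfying \eqref{partner}, and injectivity makes $J$ unique.

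Finally, consider the set of $a\in(\C\setminus\{0\})^S$ for which some solution $b$ of \eqref{all} does not satisfy \eqref{partner} for exactly one $J$. This set is semialgebraic. It contains no very general point, so its interior is empty. It is also invariant under $a_l\mapsto e^{\ii(\alpha+\beta l)}a_l$. Under these maps, a nonempty open set of analytic signals with spectrum $S$ sweeps out an open subset of $\C^S$. So the exceptional analytic signals form a semialgebraic set with empty interior, which lies in the zero set of a nonzero polynomial.
\end{proof}

\section{The Proofs}

\subsection{Proof of Lemma \ref{cheb}}\label{pcheb}
Since $\deg f_m=m$, part (i) reduces to a Vandermonde determinant. The sequence in (ii) satisfies the recurrence with characteristic polynomial $(X^2-2x_1X+1)(X^2-2x_2X+1)$. This recurrence can be run in both directions, so the sequence is zero and (i) applies.

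For (iii), choose a nontrivial relation $(\omega_m)$ among the first $D+1$ rows. Put $q=\sum\omega_mf_m\ne0$ and $p=\sum\omega_m\zeta_mf_m$. Both have degree at most $D$, and $p(x_j)=\chi_jq(x_j)$. After column $j$ is multiplied by $q(x_j)$, row $m$ lists the values of
\[
g_m=(\zeta_mq-p)f_m .
\]
As $\deg g_m<R+D\le h$, the polynomials $g_m$ span a space of dimension at most $D$.

Suppose that $p$ and $q$ are linearly independent. Then the polynomials $\zeta_mq-p$ are nonzero and have at most two different degrees. Some $D+1$ of them have the same degree, and the corresponding $g_m$ have distinct degrees. This is a contradiction. Hence $p=\zeta q$, and $\chi_j=\zeta$ unless $q(x_j)=0$. Also $g_m=(\zeta_m-\zeta)qf_m$, and at most $D$ of these can be nonzero.\qed

\subsection{Proof of Theorem \ref{short}}\label{pshort}
Suppose first that $\rho\le14$. Then $|C_u|^2-|C_v|^2$ involves at most $\min\{n+1,(\rho+1)^2+1\}\le r$ cosines, so it vanishes identically. Its top coefficient gives $|u_0|=|v_0|$. We discard the index $0$ if $u_0=0$, and otherwise renumber the indices from $1$. We call this the \emph{reduced case}. There is nothing to prove unless at least two indices remain.

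Let $H^+$ be the complex coordinate space and $H$ the span of the $e_j$ with $j\ge1$. Thus $H^+=H$ in the reduced case, and $H$ is a hyperplane if $\rho\ge15$. Write $\xi\odot w=(\xi w^T+w\xi^T)/2$, and use the same symbol for the span of such products. Define a linear map on symmetric matrices by
\[
\B(\xi\odot w)=\Big(\big(C_\xi(t_m)C_w(t_m)\big)_{0\le m<r},\ (\xi_jw_j)_{j\ge1}\Big).
\]
Write $u=x+\ii y$ and $v=x'+\ii y'$ with real vectors, and put
\[
G=x\odot x+y\odot y,\qquad G'=x'\odot x'+y'\odot y'.
\]
Then \eqref{rowdata} reads $\B(G)=\B(G')$. It suffices to prove $G=G'$, for then $(x',y')$ and $(x,y)$ differ by a real orthogonal $2\times2$ matrix. Assume $G\ne G'$.

\smallskip
\noindent\textbf{Step 1: A closed condition.} We compare tangent spaces, as in Connelly's argument for global rigidity \cite{Con}. For each $j\ge1$, algebraic independence gives a derivation $\partial$ of $\R$ with $\partial x=e_j$ and $\partial y=0$. It kills the algebraic coefficients of $\B$. Hence
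\[
\B(x\odot e_j)=\B(x'\odot\partial x'+y'\odot\partial y'),
\]
and a similar identity holds for $y\odot e_j$. So any two-dimensional subspace $\Pi\subseteq H^+$ containing $x'$ and $y'$ satisfies
\begin{equation}\label{closed}
\dim\B(x\odot H+y\odot H+\Pi\odot H^+)\le\dim(\Pi\odot H^+)=2\dim H^+-1 .
\end{equation}

Let $\Omega$ be the set of complex pairs $(x,y)$ for which there exist a plane $\Pi$ satisfying \eqref{closed} and $x',y'\in\Pi$ with $\B(G')=\B(G)$ and $G'\ne G$. By Chevalley's theorem, $\Omega$ is constructible over the algebraic numbers. It contains our pair, which is a point with algebraically independent coordinates in $(H^+)^2$ or in $H^2$. So it contains a nonempty Zariski open subset of that space. Every point of $H^2$ is therefore a limit of points of $\Omega$.

\smallskip
\noindent\textbf{Step 2: A special point.} The numbers $\tau_i=(2i+1)\pi/(2d_1)$ are zeros of $\cos d_1t$. For $j\ge2$ put $\beta_j=d_j\tau_0\in[0,\pi/2)$. Then
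\begin{equation}\label{third}
\cos d_j\tau_i=\cos\beta_j\cdot f_i(\cos2\beta_j),
\end{equation}
where $f_i$ is as in Lemma \ref{cheb} with $f_1=2x-1$. The nodes $\cos2\beta_j$ are distinct, and $\cos\beta_j>0$.

Take $x^*=e_1$. Choose $y^*$ whose support is exactly $\{j\ge2\}$, such that $C_{y^*}(\tau_i)\ne0$ for $0\le i<12$. In the reduced case we ask this only for $i=0$. Such a choice exists by \eqref{third} and Lemma \ref{cheb}(i). Put $\Pi^*=\operatorname{span}\{x^*,y^*\}$.

Consider an equation
\begin{equation}\label{rel}
\B(\xi\odot w)=\B(x^*\odot p+y^*\odot q),
\end{equation}
where $w$ has at most three nonzero entries. Moving $q_1y^*$ into $p$, we may assume $q_1=0$. The second block of $\B$ gives
\begin{equation}\label{diag}
p_1=\xi_1w_1,\qquad q_j=\xi_jw_j/y_j^*\quad(j\ge2).
\end{equation}
So $q$ has at most four nonzero entries. The first block then involves at most $\min\{n+1,\,2(3+1+4)(\rho+1)\}\le r$ cosines. By the sampling principle,
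\begin{equation}\label{ident}
C_\xi C_w=C_{x^*}C_p+C_{y^*}C_q\quad\text{identically in }t.
\end{equation}

Take $\xi=0$. Then $p_1=0$ and $q_j=0$ for $j\ge1$. If the index $0$ is present, the frequency $d_0+d_1$ in \eqref{ident} gives $p_0=0$, and then the frequency $d_0+d_2$ gives $q_0=0$. Hence $p=q=0$. We have shown that
\begin{equation}\label{inj}
\B\text{ is injective on }\Pi^*\odot H^+ .
\end{equation}
In particular $T=\B(\Pi^*\odot H)$ has dimension $2\dim H-1$.

\smallskip
\noindent\textbf{Step 3: At $(x^*,y^*)$, only the plane $\Pi^*$ satisfies \eqref{closed}.} Let $\Pi$ be such a plane. Let $\xi\in\Pi$, and put $\chi_j=\xi_j/y_j^*$ for $j\ge2$ and $\zeta_i=C_\xi(\tau_i)/C_{y^*}(\tau_i)$. Suppose that $\B(\xi\odot w)\in T$, where $w$ is supported on at most three indices $j\ge2$. Then \eqref{rel} holds with $p,q\in H$, and \eqref{diag} and \eqref{ident} give
\begin{equation}\label{cols}
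\sum_jw_j(\zeta_i-\chi_j)\cos d_j\tau_i=0 .
\end{equation}
In the reduced case, \eqref{closed} says $\B(\Pi\odot H)\subseteq T$. Taking $w=e_j$ and $i=0$, we get $\chi_j=\zeta_0$ for all $j\ge2$. Thus $\xi\in\Pi^*$.

Let $\rho\ge15$. By \eqref{closed}, $\B(\xi\odot H^+)$ has dimension at most two modulo $T$. So any three indices support a vector $w\ne0$ for which \eqref{rel} holds with $p,q\in H$. Use first the indices $0,1,2$. The right side of \eqref{ident} has top frequency at most $2d_1$, and at most $d_1+d_2$ if $w_1=0$. If $\xi_0\ne0$, the left side has top frequency at least $d_0+d_1$, unless $w_0=w_1=0$, when it is $d_0+d_2$. Both cases are impossible. Hence $\xi_0=0$.

Next, by \eqref{cols}, any three columns of the matrix $((\zeta_i-\chi_j)\cos d_j\tau_i)_{0\le i<12,\,j\ge2}$ are dependent. By \eqref{third}, Lemma \ref{cheb}(iii) applies with $D=2$ and $R=12$, and it gives a number $\zeta$. The vector $\eta=\xi-\xi_1x^*-\zeta y^*$ is supported on at most two indices $j\ge2$. Also $C_\eta(\tau_i)\ne0$ for at most two $i<12$, so $C_\eta$ vanishes at four consecutive $\tau_i$. By Lemma \ref{cheb}(ii), $\eta=0$. Again $\xi\in\Pi^*$.

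\smallskip
\noindent\textbf{Step 4: Conclusion.} Take a sequence in $\Omega$ tending to $(x^*,y^*)$, with associated $\Pi_\nu$ and $G_\nu\ne G'_\nu$. Then $G_\nu\to G^*=x^*\odot x^*+y^*\odot y^*$. Condition \eqref{closed} is closed and the Grassmannian is compact, so $\Pi_\nu\to\Pi^*$ by Step 3.

If $G'_\nu$ were unbounded, a limit point of $G'_\nu/\|G'_\nu\|$ would be a nonzero element of $\Pi^*\odot\Pi^*$ in the kernel of $\B$, contrary to \eqref{inj}. So $G'_\nu$ is bounded. Its limit points lie in $\Pi^*\odot\Pi^*$ and have image $\B(G^*)$, which gives $G'_\nu\to G^*$.

Near $G^*$, the symmetric matrices of rank at most two form a manifold with tangent space $\Pi^*\odot H^+$ at $G^*$. By \eqref{inj}, $\B$ is injective on a neighborhood of $G^*$ in this manifold. This contradicts $G_\nu\ne G_\nu'$.\qed

\subsection{Proof of Theorem \ref{long}}
Put $R=4D+4$. By Lemma \ref{cheb}(i), the vectors $(\cos d_jt_m)_{j\ge1}$, $m<R$, are nonzero. Their entries are algebraic, so $C_u(t_m)\neq0$. Put $\zeta_m=C_v(t_m)/C_u(t_m)$, which is unimodular.

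Regard $F_m=|C_u(t_m)|^2-|C_v(t_m)|^2$ as a polynomial in the real coordinates of $u_1,\ldots,u_\rho$, with $u_0$, $v_0$ and the $\chi_j$ held fixed. Its complex partial derivatives are
\[
\frac{\partial F_m}{\partial u_j}=\big(\overline{C_u(t_m)}-\chi_j\overline{C_v(t_m)}\big)\cos d_jt_m=\overline{C_v(t_m)}\,(\zeta_m-\chi_j)\cos d_jt_m .
\]
The columns of this matrix are complex combinations of those of the real Jacobian. By Lemma \ref{jac} its rank is at most $D$. Let $\zeta$ be given by Lemma \ref{cheb}(iii). It equals some $\chi_j$, so $|\zeta|=1$. Put
\[
w=\bar\zeta v-u,\qquad E=\{j:w_j\ne0\},\qquad M=\{m<R:C_w(t_m)\ne0\}.
\]
Then $\#(E\setminus\{0\})\le D$ and $\#M\le D$. Assume that $w\ne0$.

Let $W$ be the space of complex vectors $\xi$ supported on $E$ with $C_\xi(t_m)=0$ for all $m<R$ outside $M$. Put $\kappa=\dim W$. Since $\#E\le R$, evaluation at the $t_m$ with $m\in M$ is injective on $W$. Thus $\kappa\le\#M$. The space $W$ has a basis of algebraic vectors and contains $w$. Hence the real coordinates of $w$ generate a field of transcendence degree at most $2\kappa$.

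By \eqref{rowdata}, $u$ satisfies the following real affine equations, whose coefficients depend only on $w$:
\begin{align*}
2\Re(\bar w_ju_j)+|w_j|^2&=0,&&j\in E\setminus\{0\},\\
2\Re\big(\overline{C_w(t_m)}\,C_u(t_m)\big)+|C_w(t_m)|^2&=0,&&m\in M.
\end{align*}
At least $R$ indices $j\ge1$ lie outside $E$. By Lemma \ref{cheb}(i), the complex linear forms $u_j$ and $C_u(t_m)$ occurring here are independent, and so are the equations. Lemma \ref{jac}, applied to the nonzero entries of $u$, gives
\[
\#E-1+\#M\le2\kappa\le\kappa+\#M .
\]
So the nonzero space $W$ has codimension at most one in $\C^E$. It therefore contains a vector $\xi\ne0$ with at most two nonzero entries. Since $\#M\le D$ and $R=4(D+1)$, $C_\xi$ vanishes at four consecutive $t_m$. This contradicts Lemma \ref{cheb}(ii).\qed

\subsection{Proof of Lemma \ref{few}}\label{pfew}
Suppose that the conclusion fails. For each sign $\epsilon$, choose $f^\epsilon\in\{g^\epsilon,h^\epsilon\}$ and a set $A^\epsilon\subseteq A$ of $16Q$ points at which $f^\epsilon$ takes linearly independent values. Draw $x_1,\ldots,x_Q$ from $A^+$ and $y_1,\ldots,y_Q$ from $A^-$, uniformly and independently.

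Call a draw from $A^\epsilon$ \emph{good} if its value under $f^\epsilon$ is outside the span of the values of $g^\epsilon$ and $h^\epsilon$ at the other $2Q-1$ draws. That span has dimension less than $4Q$, so each draw is good with probability greater than $3/4$. For some outcome, then, more than $Q^2/2\ge N/2+1$ pairs $(x_i,y_j)$ consist of good draws.

The sums $x_i+y_j$ take at most $N/2+1$ values, so two such pairs have the same sum. A good draw differs from every other draw. We obtain four distinct good draws, $x,x'$ from $A^+$ and $y,y'$ from $A^-$, with $x-x'=y-y'<0$. If \eqref{either} holds with the sign $+$, then $x$ is not good (when $f^+=g^+$) or $x'$ is not good (when $f^+=h^+$). If it holds with the sign $-$, the same applies to $y$ or $y'$. This is a contradiction.\qed

\subsection{Proof of Theorem \ref{lower}}
We write $\Lambda(R)$, $\Lambda^*(R)$ and $\Sigma(R)$ for the objects attached to a set $R$. If $R\subseteq S$, every $J\in\Sigma(S)$ restricts to an element of $\Sigma(R)$. We use the following rule.

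\emph{If $R$ is determining and $x\notin R$ can be written in two ways as $l+l'-l''$ with $l\le l'$ and $l,l',l''\in R$, then $R\cup\{x\}$ is determining.}

Indeed, let $\lambda\ne\mu$ be the two vectors $e_x+e_{l''}-e_l-e_{l'}$. Then $\Lambda^*(R\cup\{x\})=\Lambda(R)\oplus\Z\lambda$, which equals $\Lambda(R\cup\{x\})$. Let $J\in\Sigma(R\cup\{x\})$. Changing its sign, assume that it fixes $\Lambda(R)$, which contains $\lambda-\mu$. The vectors $\lambda$ and $\mu$ are independent eigenvectors of $J$, so both are fixed and $J=\mathrm{id}$. Starting from three terms, the rule shows that every arithmetic progression of length at least three is determining.

Let $p$ be the largest prime with $39p^2<n$, and put $\Delta=3p^2$. For $0\le i\le(p-1)/2$ let $\sigma_i\in[0,p)$ be the residue of $i^2$. These residues are distinct. Define
\begin{gather*}
I=\{0,\ldots,2p\},\qquad A=\{\Delta+3pi+\sigma_i:0\le i\le(p-1)/2\},\\
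F=p\Z\cap[2\Delta,5\Delta],\qquad F'=\{7\Delta-p,\,7\Delta,\,7\Delta+p\},\\
B=I\cup A\cup F\cup F',\qquad X=14\Delta-A,\qquad S=B\cup X.
\end{gather*}
We have $A\subset[\Delta,1.5\Delta)$ and $X\subset(12.5\Delta,13\Delta]$. As in \cite{ET}, $A$ is a Sidon set: a sum of two elements determines $i+j$ and $i^2+j^2\bmod p$, and hence $\{i,j\}$. By the prime number theorem, $\#X=(p+1)/2>\sqrt N/18$ for large $N$.

\smallskip
\noindent\textbf{The set $S$ is determining.} Starting from $F$, the rule shows that $R=F\cup F'\cup\{0,p,2p\}$ is determining. Since $R\subset p\Z$ and $0,p\in I\cap R$, we have $\Lambda^*(I\cup R)=\Lambda^*(I)+\Lambda^*(R)$. Both summands contain $e_0-2e_p+e_{2p}$, so any $J$ has the same sign on both. Thus $I\cup R$ is determining.

Each point of $A$ equals $\sigma_i+(l+\Delta+3pi)-l$ for $l=2\Delta$ and for $l=3\Delta$, so the rule adds $A$. It then adds $X$, because $14\Delta$ is a sum of two points of $F'$ in two ways.

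\smallskip
\noindent\textbf{Only row $14\Delta$ sees the phases on $X$.} A sum of two points of $X$ exceeds every sum with a term in $B$, and $X$ is a Sidon set. So such a sum has no second representation.

Now let $x=14\Delta-\alpha$ with $\alpha\in A$, and let $l\in B$. Suppose that $x+l$ has a second representation. If it is $(14\Delta-\alpha')+l'$ with $\alpha'\in A\setminus\{\alpha\}$, then $l-l'=\alpha-\alpha'$. This difference has modulus strictly between $2p$ and $\Delta/2$, and it is not divisible by $p$. The four blocks of $B$ are at least $\Delta/2$ apart, so $l,l'\in A$. The Sidon property gives $l=\alpha$.

Otherwise both terms of the second representation lie in $B$. As $x+l>12.5\Delta$, they lie in $F'$. Then $l-\alpha\in\{0,\pm p,\pm2p\}$, and again $l=\alpha$. In both cases $x+l=14\Delta$.

\smallskip
Fix the coefficients on $B$ and the moduli on $X$. With $r<\#X$ delays, at most $r$ measurements depend on the remaining phases, and they are real analytic on $\T^X$. By the constant rank theorem, almost every point of $\T^X$ lies on a fibre of positive dimension. The signals in a fibre share $\hat z_0$ and $\hat z_1$, so each equivalence class contains at most two of them. Fubini's theorem completes the proof.\qed

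\subsection{Proof of Theorem \ref{dense}}
We need the following form of Freiman's $3k-4$ theorem (cf.\ \cite{BaP}): \emph{if $R\subset\Z$ has $s$ elements and $\#(R+R)\le3s-4$, then every Freiman homomorphism $\theta:R\to\T$ is affine.} We include a proof by the method of Lev and Smeliansky \cite{LS}.

Normalize so that $\min R=0$, $\max R=h$ and $\theta(0)=\theta(h)=0$. Let $\Gamma\subset\Z\times\T$ be the graph of $\theta$, so that $\#(\Gamma+\Gamma)=\#(R+R)$. Its image $Y$ in $(\Z/h\Z)\times\T$ has $s-1$ points. Above $Y$, the set $\Gamma+\Gamma$ contains the $2s-1$ points of $\Gamma\cup(\Gamma+(h,0))$. Hence
\begin{equation}\label{lift}
\#(Y+Y)+s\le\#(\Gamma+\Gamma)\le3s-4.
\end{equation}
Let $K$ be the stabilizer of $Y+Y$, and put $c=\#(Y+K)-\#Y$. Kneser's theorem \cite[Theorem 5.5]{TV} states that $\#(Y+Y)\ge2\#(Y+K)-\#K$.

Suppose that a coset of $K$ in $Y+Y$ misses $Y$. It is the sum of two cosets that meet $Y$, each in at least $\#K-c$ points. So $\Gamma+\Gamma$ has at least $2\#K-2c-1$ points above it, whereas \eqref{lift} counted $\#K$. This gives the contradiction
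\[
\#(\Gamma+\Gamma)\ge\big(2(s-1+c)-\#K\big)+s+(\#K-2c-1)=3s-3.
\]
Thus $Y+Y=Y+K$. Adding $Y$ shows that $Y\subseteq K$, so $Y+Y=K$. By \eqref{lift}, $\#K<2(s-1)$, while the projection of $K$ to $\Z/h\Z$ has at least $s-1$ points. The projection is therefore injective. So $K$ is the graph of a character of a subgroup, and $\theta$ is affine.

Now let $\#S\ge(N+8)/3$. Since $\#(S+S)\le N+1\le3(\#S-1)-4$, we have $\Lambda=\Lambda^*$ for $S$ and for every $S\setminus\{x\}$. We finish by an analogue of Tanigawa's vertex-deletion criterion \cite{Tan}. Each $J\in\Sigma(S)$ preserves
\[
\Lambda(S\setminus\{x\})=\{\lambda\in\Lambda^*(S):\lambda_x=0\}.
\]
So there are numbers $\eta_x$ with $(J\lambda)_x=\eta_x\lambda_x$ for all $\lambda$. Any three points of $S$ support a nonzero vector of $\Lambda^*$. It is unique up to scale, and all three of its entries are nonzero. Hence $\eta_x$ is constant and $J=\pm\mathrm{id}$.

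For the second assertion put $h=\lfloor(n-1)/3\rfloor\ge1$ and $S=\{0,\ldots,h\}\cup\{n-h,\ldots,n\}$. Then $\#S\ge(N-1)/3$. As $3h<n$, a function that is zero on the first block and a nonzero constant on the second is a Freiman homomorphism. It is not affine. This is the two-band ambiguity of \cite{Keu}.\qed

\section{A final remark}

The computations in \cite{BEE,LMH} use the root of unity $e^{2\pi\ii/r}$, which corresponds to a step $L$ dividing $N$. For arbitrary spectra some restriction on $g=\gcd(L,N)$ is unavoidable. If $S\subset(N/g)\Z$, the signal is $g$-periodic and all the delays in \eqref{frog} give the same measurements. For large $g$, a dilate of a spectrum from Theorem \ref{lower} is then determining, but its generic signal is not recovered for any $r$.

We have not optimized the constants $1/18$ and $2600$. Our results concern uniqueness for generic coefficients, and they do not address the cost or the stability of recovery.

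\end{document}
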